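\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\cod}{\mathcal{D}}
\newcommand{\coa}{\mathcal{A}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A lower bound on the clan of descendants near the artificial phase
transition for the planar hard core gas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In perfect simulation of the hard core gas, the clan of descendants of a point
records how far its influence can spread. The expected size of the clan is
finite below a critical intensity $\lambda_c$, the artificial phase transition.
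Huber, McCall, Rozenfeld and Xu gave a bound of the form
$C/(\lambda_0-\lambda)$ on this size, for an explicit $\lambda_0$. Here it is
shown that no bound of this form reaches $\lambda_c$. In the Euclidean plane,
with exponential lifetimes and exclusion distance $R$, the expected size is at
least $[R^2(\lambda_c-\lambda)]^{-1-a}$ for every $\lambda$ slightly below
$\lambda_c$, where $a>0$ is a small absolute constant. So this finite range
model of directed percolation in two space dimensions departs from mean-field
behavior by a power. The proof rests on an information inequality for rotation
invariant random paths.
\end{abstract}

\section{Introduction}

The hard core gas is a Poisson point process of intensity $\lambda$ conditioned
to have no two points within distance $R$. It is the simplest model for
objects that compete for room, and it is usually studied by simulation. Exact
samples can be drawn with the dominated coupling from the past of Kendall and
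M{\o}ller~\cite{km}, or with the backward construction of Ferrari, Fern\'andez
and Garcia~\cite{ffg}. Both methods use a stream of proposed points that are
born and later die. A point can affect the proposals made near it during its
life, these can affect later proposals, and so on. The points reached in this
way form its \emph{clan of descendants} (cod).

Let $\chi(\lambda)$ be the expected size of the cod in the plane, and call
$\lambda_c=\sup\{\lambda:\chi(\lambda)<\infty\}$ the \emph{artificial phase
transition}. Comparison with a branching process gives
$\chi(\lambda)\le 1/(1-\lambda\pi R^2)$ for $\lambda\pi R^2<1$; see
also~\cite{huber}. Huber, McCall, Rozenfeld and Xu~\cite{hmrx} used a potential
function that combines the number of living points with the area they cover.
They obtained a bound of the form
\begin{equation}\label{eq:pole}
 \chi(\lambda)\le \frac{C}{\lambda_0-\lambda}\qquad(\lambda<\lambda_0)
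\end{equation}
with $\lambda_0R^2=8/(3\sqrt3+4\pi)\approx .4503$. Their experiments put
$\lambda_cR^2$ near $.625$. It is natural to ask whether a better potential
function could give~\eqref{eq:pole} with $\lambda_0=\lambda_c$.

We show that~\eqref{eq:pole} is false for $\lambda_0=\lambda_c$. There is an
absolute constant $a>0$ such that, in the Euclidean plane,
\begin{equation}\label{eq:main}
 \chi(\lambda)\ge [R^2(\lambda_c-\lambda)]^{-1-a}
\end{equation}
for all $\lambda<\lambda_c$ sufficiently close to $\lambda_c$. As a consequence,
a potential function whose increments lie between $1$ and $\Gamma$ must stop
short of $\lambda_c$ by a distance of order at least $\Gamma^{-1/a}/R^2$.

The cod is a continuum relative of the contact process and of oriented
percolation, and~\eqref{eq:main} says that its susceptibility exponent is
strictly larger than $1$. For percolation models the standard lower bound has
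exponent $1$ and goes back to Aizenman and Newman~\cite{an}. For oriented models
that bound is sharp in high dimensions, and above four space dimensions when
the range is large~\cite{ny,sakai01}. In one space dimension, crossing
arguments are available. With them, Duminil-Copin, Tassion and
Teixeira~\cite{dtt} showed that a critical cluster of height $t$ has width at
most $t^{1-c}$. In $d$ space dimensions the closest results are Sakai's
hyperscaling inequalities~\cite{sakai02,sakai18}. Suppose that at criticality
the survival probability, the expected population and the radius behave as
$t^{-\rho}$, $t^{\eta}$ and $t^{\nu}$. Then $d\nu\ge\eta+2\rho$. So for $d<4$ the
mean-field values $\rho=1$, $\eta=0$, $\nu=1/2$ cannot all be correct, but the
inequality does not say which one fails. For $d=2$ it allows $\rho=1$ and
$\eta=0$, provided that $\nu=1$. We know of no earlier proof of a bound
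like~\eqref{eq:main} for a finite range model of this type in two space
dimensions.

Our task is therefore to exclude a clan that grows like a critical branching
process but moves at nearly constant speed. In such a clan, the past and the
future of a line of descent would be almost independent. We prove that a
rotation invariant path with this property is slower than linear by a power.
(Sub-ballisticity is known for self-avoiding walk by quite different
methods~\cite{dh}.) Continuous rotational symmetry is essential here. The hard
core gas has it, and lattice models do not.

Section~\ref{sec:setup} constructs the clans and collects standard facts about
them. Section~\ref{sec:lineage} attaches a path to each living member of the
cod. Section~\ref{sec:paths}, which can be read on its own, proves the
inequality for rotation invariant paths. Section~\ref{sec:bound} states and
proves the lower bounds, and Section~\ref{sec:conclusion} discusses what
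remains open.

\section{Setting up the clans}\label{sec:setup}

The size of the cod depends on $\lambda$ and $R$ only through $\lambda R^2$, so
from now on $R=1$. All constants implied by $O(\cdot)$ are absolute.

Let $\Pi$ be a Poisson process on $\real^2\times\real\times(0,\infty)$ with
intensity $\lambda\Lambda$, where
$\Lambda(dx\,ds\,d\ell)=dx\,ds\,e^{-\ell}d\ell$. A point $v=(x_v,s_v,\ell_v)$ has
location $x_v$, is born at time $s_v$, and is alive during
$[s_v,s_v+\ell_v)$. Call $v$ a \emph{parent} of $w$, and write $v\to w$, if
\[
 |x_v-x_w|\le1\quad\text{and}\quad s_v<s_w<s_v+\ell_v .
\]
Add a root $o=(0,0,\ell_o)$ with an independent exponential lifetime of mean $1$.
The cod $\cod$ consists of $o$ and all points that can be reached from $o$ along
arrows. The \emph{clan of ancestors} $\coa$ of~\cite{ffg} consists of $o$ and all
points from which $o$ can be reached.

Let $C_t$ be the set of members of $\cod$ alive at time $t$. Their locations
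form the process studied in~\cite{hmrx}: each point dies at rate $1$, and new
points appear at rate $\lambda$ per unit area within distance $1$ of the living
ones. A finite cod undergoes $2\#\cod-1$ births and deaths. Set
\begin{align*}
 \chi&=\mean[\#\cod], & \theta(t)&=\prob(C_t\ne\emptyset),\\
 N(t)&=\mean[\#C_t], &
 \theta^*(t)&=\prob(\text{some member of $\coa$ is born by time $-t$}).
\end{align*}
Both $\theta$ and $\theta^*$ are nonincreasing. Each member of $C_{s+t}$ is, or
descends from, a member of $C_s$. Since lifetimes are memoryless, this gives
\begin{equation}\label{eq:subN}
 N(s+t)\le N(s)N(t).
\end{equation}
Expectations of sums over $\Pi$ are computed with the Mecke
formula~\cite[Chapter 4]{lp}.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] $\mean[\#\coa]=\chi=\int_0^\infty N(t)\,dt$. If $\chi<\infty$, then
 $\theta(t)$ and $\theta^*(t)$ are at most $\chi e^{1-t/(3\chi)}$.
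\item[(b)] $1/\pi\le\lambda_c\le7$.
\item[(c)] If $\lambda\le7$, then $\mean\sum_{w\in C_t}e^{|x_w|}\le e^{60t}$ and
 $N(t)=O(1+t^2)$.
\item[(d)] If $\lambda=\lambda_c$, then $N(t)\ge1$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Whether $w$ belongs to $\cod$ does not depend on $\ell_w$, which has mean
$1$. Hence $\chi=\int_0^\infty N$, and the expected number of members born at or
after time $t$ is at most $\int_t^\infty N$. By the Mecke formula and translation
invariance, this number equals the expected number of members of $\coa$ born by
time $-t$. Thus $\mean[\#\coa]=\chi$ and $\theta^*(t)\le\int_t^\infty N$. If
$\chi<\infty$, some $t_0\in(0,3\chi]$ has $N(t_0)\le1/e$. Put
$k=\lfloor t/t_0\rfloor$. By~\eqref{eq:subN}, $\theta(t)\le N(kt_0)\le e^{-k}$
and $\int_t^\infty N\le e^{-k}\chi$.

(b) The expected number of chains $o\to v_1\to\dots\to v_k$ is $(\lambda\pi)^k$,
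which gives the lower bound. For the upper bound, cut the plane into vertical
strips of width $1/2$. A unit disk centered in one strip meets each neighboring
strip in area at least $\pi/3-\sqrt3/4>.6$. So a strip with no member of $C_t$
gains one at rate at least $.6\lambda$ when a neighboring strip is occupied. An
occupied strip empties at rate at most $1$. The occupied strips therefore
dominate a contact process on $\mathbb Z$ with infection rate $.3\lambda$ per
neighbor. That process survives when the rate is at least $2$~\cite{hl}, so
$\chi(7)=\infty$.

(c) For any $\lambda$, the expected number of chains $o\to v_1\to\dots\to v_k$
with $s_{v_k}\le t$ is at most $(\lambda\pi t)^k/k!$. Such a chain has
$|x_{v_k}|\le k$. Summing over $k$ bounds the exponential moment by
$e^{\lambda\pi et}\le e^{60t}$. The points of $\Pi$ alive at time $t$ have
intensity $\lambda$, so $N(t)\le1+\lambda\pi(61t)^2+e^{-t}$.

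(d) Couple all intensities by thinning. Dominated convergence and the chain count
in (c) show that $N(t)$ is continuous in $\lambda$. If $N(t)<1$ at $\lambda_c$, the same
holds at some larger intensity. There~\eqref{eq:subN} gives
$\chi\le(1-N(t))^{-1}\int_0^tN<\infty$, a contradiction.
\end{proof}

The next lemma compares two intensities. It is the relative entropy method of
Dewan and Muirhead~\cite{dm}, in the form used by Hutchcroft~\cite{hutch} to
sharpen inequalities of Newman~\cite{newman}.

\begin{lemma}\label{lem:entropy}
For $0<\lambda<\lambda_c$ and $t>0$,
\[
 \theta_{\lambda_c}(t)\le2\theta_\lambda(t)
   +\chi(\lambda)(\lambda_c-\lambda)^2/\lambda^2 ,
\]
and the same inequality holds for $\theta^*$.
\end{lemma}

\begin{proof}
Put $\varepsilon=\lambda_c-\lambda$ and $k=\#\cod-1$. Let $V$ be the set of
triples $(x,s,\ell)$ that have a parent in $\cod$. The cod equals a given finite
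set exactly when that set is present, is reachable from $o$ within itself, and
leaves no other point of $\Pi$ in $V$. So on finite sets the law of $\cod$ has
density $\lambda^ke^{-\lambda\Lambda(V)}$ with respect to a measure that does not
depend on $\lambda$. A point $w\in\Pi$ belongs to $\cod$ exactly when it lies in
the set $V$ formed without $w$. Hence
$\mean_\lambda[k]=\lambda\mean_\lambda[\Lambda(V)]$. The relative entropy of the
law at $\lambda$ with respect to the law at $\lambda_c$ is then
\[
 \mean_\lambda\Big[k\log\frac{\lambda}{\lambda_c}+\varepsilon\Lambda(V)\Big]
 =\mean_\lambda[k]\Big(\frac\varepsilon\lambda
     -\log\Big(1+\frac\varepsilon\lambda\Big)\Big)
 \le\frac{\chi(\lambda)\varepsilon^2}{2\lambda^2}.
\]
Relative entropy bounds the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$.
It therefore bounds
$(\sqrt{\theta_{\lambda_c}(t)}-\sqrt{\theta_\lambda(t)})^2$, and the claim
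follows. For $\theta^*$, use $\coa$ in place of $\cod$, and let $V$ be the set of
triples that are a parent of some member of $\coa$.
\end{proof}

\section{Lineages}\label{sec:lineage}

Many chains can lead from $o$ to the same point, and we need to select one. For
$w\in\cod\setminus\{o\}$, the \emph{mother} of $w$ is the parent of $w$ in
$\cod$ that is nearest to $w$. Ties have probability $0$. Following mothers
leads back to $o$ and traces out the \emph{lineage} of $w$.

Let $n$ be a positive integer and $w\in C_n$. The \emph{carrier} of $w$ at time
$u\in[0,n]$ is the last point of its lineage born by time $u$. The carrier is
alive at time $u$. The $i$th \emph{step} $\xi_i$ of $w$ is the change in the
location of the carrier from time $i-1$ to time $i$. Thus
$\xi_1+\dots+\xi_n=x_w$. Define a measure on $(\real^2)^n$ by
\[
 m_n(E)=\mean\big[\#\{w\in C_n:(\xi_1,\dots,\xi_n)\in E\}\big].
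\]
It has total mass $N(n)$, and it is unchanged when all steps are rotated by the
same angle.

\begin{lemma}\label{lem:sub}
$m_{k+n}\le m_k\otimes m_n$ for all positive integers $k$ and $n$.
\end{lemma}

\begin{proof}
Condition on all births and deaths up to time $k$. For $v\in C_k$, let
$\cod^v\subset\cod$ consist of $v$ and the points reached from $v$ through points
born after time $k$. After a translation in space and time, $\cod^v$ is a copy
of $\cod$.

Suppose that $w\in C_{k+n}$ has carrier $v$ at time $k$. Its first $k$ steps are
those of $v$. Every point after $v$ in the lineage of $w$ lies in $\cod^v$, and
so does its mother. That mother is the nearest parent in $\cod$, so it is also
the nearest parent in $\cod^v$. Hence the last $n$ steps of $w$ are its steps as
a member of $\cod^v$. Now sum over $v$ and take expectations.
\end{proof}

The following is Sakai's hyperscaling argument~\cite{sakai02,sakai18}. The cod
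is not self-dual, so both $\theta$ and $\theta^*$ appear.

\begin{lemma}\label{lem:hyper}
Let $\lambda\le7$, and let $u\ge1$ and $n\ge4u$ be integers. For every $L>0$,
\[
 m_n(|\xi_1+\dots+\xi_n|\le L)\le\lambda\pi L^2\,\theta(u)\theta^*(u)
   +O(n^4e^{-u}).
\]
\end{lemma}

\begin{proof}
Discard each $w\in C_n$ whose carrier is the same at times $n-3u$ and $n-2u$, or
at times $n-u$ and $n$. Such a point has $u$ zero steps in one of two specified
places. Since $m_1(\{0\})=e^{-1}$, Lemmas~\ref{lem:sub} and~\ref{lem:basic}(c)
show that the discarded mass is $O(n^4e^{-u})$.

Let $Y$ count the points $w\in\Pi$ with $|x_w|\le L$ that are born after time
$n-u$, are alive at time $n$, and can be reached from a point of $\Pi$ born in
$(n-3u,n-2u]$. The number of remaining $w\in C_n$ with $|x_w|\le L$ is at most
$Y\cdot\mathbf 1(C_u\ne\emptyset)$. The first factor depends only on points born
after time $u$. The second depends only on $o$ and the points born by time $u$.
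So the factors are independent. Each point counted by $Y$ has an ancestor born
more than $u$ time units before it, so $\mean[Y]\le\lambda\pi L^2\theta^*(u)$.
\end{proof}

\section{Rotation invariant paths}\label{sec:paths}

A path that keeps to one direction must pass that direction from its past to its
future. If there are only four directions, two bits are enough. The next theorem
shows that a continuum of directions is more expensive.

\begin{theorem}\label{thm:path}
There is an absolute constant $b>0$ with the following property. Let $T=5^n$
with $n\ge1$, and let $\omega=(\xi_1,\dots,\xi_{3T})$ be a random sequence in
$\real^2$ with law $\mu$. Suppose that $M,r,L>0$ and:
\begin{enumerate}
\item[(i)] $\mu$ is invariant under rotating all steps by the same angle, and is
 absolutely continuous with respect to $m^{\otimes3T}$ for some finite rotation
 invariant measure $m$ on $\real^2$;
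\item[(ii)] for each integer $t\in(T,2T]$ there are probability measures
 $\sigma_t$ on the first $t$ steps and $\sigma'_t$ on the remaining steps with
 $\mu\le M\,\sigma_t\otimes\sigma'_t$;
\item[(iii)] with probability $1$, $|\xi_i|\le r$ for $T<i\le2T$, and
 $|\xi_{T+1}+\dots+\xi_{2T}|\ge L$.
\end{enumerate}
Then $L\le MrT^{1-b}$.
\end{theorem}

The idea is to find a scale at which the path is nearly straight and no
information between past and future is gained or lost. At that scale there are
three pieces of the path, any two of which are nearly independent given the
third. This forces their directions to be nearly uncorrelated, which contradicts
straightness. Finding a good scale from a bounded monotone entropy is a familiar
device, used for instance in Tao's entropy decrement argument~\cite{tao}. Triples
with these three conditional independences appear in~\cite{mmrv}.

Write $I(X;Y\mid Z)$ for conditional mutual information, and $\|\cdot\|$ for
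total variation distance. We also use
\[
 \dep(X;Y\mid Z)=\big\|P_{XYZ}-P_{X|Z}P_{Y|Z}P_Z\big\|
  =\mean\big\|P_{X|YZ}-P_{X|Z}\big\|,
\]
which is symmetric in $X$ and $Y$.

\begin{lemma}\label{lem:dep}
For random variables in standard Borel spaces:
\begin{enumerate}
\item[(a)] $\dep(X;Y\mid Z)\le\sqrt{I(X;Y\mid Z)/2}$.
\item[(b)] Replacing $X$ by a function of $X$, $Z$ and independent randomness
 does not increase $\dep(X;Y\mid Z)$.
\item[(c)] $\dep(X;Y,Y'\mid Z)\le\dep(X;Y\mid Z)+\dep(X;Y'\mid Y,Z)$.
\item[(d)] $\dep(X;Y'\mid Y,Z)\le2\dep(X;Y,Y'\mid Z)$.
\item[(e)] Changing the joint law by $\delta$ in total variation changes
 $\dep(X;Y\mid Z)$ by at most $4\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Pinsker's inequality. Part (b) holds because a Markov kernel
contracts total variation. Parts (c) and (d) follow from (b) and the triangle
inequality for $P_{X|YY'Z}$, $P_{X|YZ}$ and $P_{X|Z}$. For (e), if
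$\|P-Q\|\le\delta$, then
\[
 \|P_{X|Z}P_{YZ}-Q_{X|Z}Q_{YZ}\|
 \le\|P_{YZ}-Q_{YZ}\|+\|P_{X|Z}Q_Z-Q_{XZ}\|\le\delta+2\delta. \qedhere
\]
\end{proof}

The next lemma is where the continuous symmetry is used. It is a stable version
of the classical fact that the only idempotent probability density on the circle
is the uniform one.

\begin{lemma}\label{lem:angle}
Let $\alpha,\beta,\gamma$ be random angles with a joint density. Suppose that
their law is unchanged when the same constant is added to all three. Let
\[
 \zeta=\dep(\alpha;\beta\mid\gamma)+\dep(\beta;\gamma\mid\alpha)
   +\dep(\gamma;\alpha\mid\beta).
\]
Then $|\mean e^{\ii(\alpha-\beta)}|\le20\zeta$.
\end{lemma}

\begin{proof}
We may assume $\zeta<1/20$. Put
\[
 x_k=\mean e^{\ii k(\alpha-\beta)},\qquad
 y_k=\mean e^{\ii k(\beta-\gamma)},\qquad
 z_k=\mean e^{\ii k(\gamma-\alpha)},
\]
and let $h_k=\max\{|x_k|,|y_k|,|z_k|\}$. By invariance, $\gamma$ is independent of
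the vector of differences. So if $\alpha$ and $\beta$ are made independent given
$\gamma$, the mean of $e^{\ii k(\beta-\alpha)}$ becomes $y_kz_k$. Hence
$|\overline{x_k}-y_kz_k|\le2\zeta$, and the two cyclic variants also hold. This
gives $h_k\le h_k^2+2\zeta$. Therefore, for each $k$,
\[
 h_k\le4\zeta\quad\text{or}\quad h_k\ge1-4\zeta .
\]

The inequality $1-\cos2\psi\le4(1-\cos\psi)$ shows that
$1-|\mean X^2|\le4(1-|\mean X|)$ whenever $|X|=1$. So $h_k\ge1-4\zeta$ implies
$h_{2k}\ge1-16\zeta>4\zeta$, and then $h_{2k}\ge1-4\zeta$. If $h_1\ge1-4\zeta$,
the same bound therefore holds at every power of $2$. This contradicts the
Riemann--Lebesgue lemma. Hence $h_1\le4\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Put $\Delta=\log(rT/L)$ and $H=\Delta+\log M$. Both $\Delta$ and $\log M$ are
nonnegative. We must show that $H\ge b\log T$.

\medskip\noindent\emph{Step 1: a random cutting time.}
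The displacement might be concentrated on a small set of times, so we choose a
time in a way that follows the displacement. Start from the integer interval
$J_n=(T,2T]$. Given $J_j$ with $j\ge1$, split it into five consecutive intervals
of length $5^{j-1}$. Let $S_1,\dots,S_5$ be the sums of the steps over these
intervals. Choose the $i$th one to be $J_{j-1}$ with probability
\[
 p_i=\frac{|S_i|}{|S_1|+\dots+|S_5|}.
\]
The procedure ends with $J_0=\{\tau\}$, and every chosen interval has a nonzero
sum. For the split of $J_j$, define
\[
 \kappa_j=\log\frac{|S_1|+\dots+|S_5|}{|S_1+\dots+S_5|}\ge0,\qquad
 \eta_j=\mean\sum_{i=1}^5p_i\log(5p_i)\ge0 .
\]
Let $Q$ be the conditional probability, given $\omega$, of the time $\tau$ that
was chosen. The product of the $n$ selection probabilities telescopes:
\[
 Q=\frac{|\xi_\tau|}{|\xi_{T+1}+\dots+\xi_{2T}|}\,
   e^{-\kappa_1-\dots-\kappa_n}
 \le\frac{e^{\Delta}}{T}\,e^{-\kappa_1-\dots-\kappa_n}.
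\]
Since $\mean\log(TQ)=\sum_j\eta_j$, it follows that
\begin{equation}\label{eq:flat}
 \sum_{j=1}^n(\eta_j+\mean\kappa_j)\le\Delta .
\end{equation}

Let $P=(\xi_i)_{i\le\tau}$ be the past and $F=(\xi_i)_{i>\tau}$ the future. We
have $Q\le e^\Delta/T$. So by (ii), the law of $(\tau,\omega)$ is at most $e^H$
times the law in which $\tau$ is uniform and $\omega$ is drawn from
$\sigma_\tau\otimes\sigma'_\tau$. Under the latter law, $P$ and $F$ are
independent given $\tau$. The relative entropy with respect to any such law is at
least $I(P;F\mid\tau)$. Hence
\begin{equation}\label{eq:info}
 I(P;F\mid\tau)\le H .
\end{equation}

\medskip\noindent\emph{Step 2: a good scale.}
Let $P_j$ and $F_j$ be the parts of $P$ and $F$ with indices in $J_j$. Let $P^j$
and $F^j$ be the parts with indices outside $J_j$. Note that $\tau$ determines
every $J_j$. The four sequences
\[
 I(P;F_j\mid\tau),\quad I(P^j;F\mid\tau),\quad
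 I(P_j;F\mid\tau),\quad I(P;F^j\mid\tau)
\]
are monotone in $j$ and lie in $[0,H]$ by~\eqref{eq:info}. By the chain rule, the
sizes of their changes from $j-1$ to $j$ are
\begin{gather}
 I(P;F_j\mid F_{j-1},\tau),\qquad I(P^{j-1};F\mid P^j,\tau),\label{eq:left}\\
 I(P_j;F\mid P_{j-1},\tau),\qquad I(P;F^{j-1}\mid F^j,\tau).\label{eq:right}
\end{gather}
Put $\delta=\sqrt{5H/n}$. Using~\eqref{eq:flat}, we can fix a level $j$ at which
these four quantities, $\eta_j$ and $\mean\kappa_j$ are all at most $\delta^2$. We
will reach a contradiction if $\delta$ is less than some absolute constant
$\delta_0>0$. This proves the theorem with $b=\delta_0^2/(5\log5)$.

From now on $S_i$ and $p_i$ refer to the split of $J=J_j$. Let $B_1,\dots,B_5$ be
the pieces of $\omega$ on the five subintervals of $J$. Let $Z_-$ and $Z_+$ be
the pieces to the left and to the right of $J$. Let $D$ be the index of the
chosen subinterval.

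Run the rest of the selection independently inside \emph{each} subinterval,
choosing uniformly whenever all five sums vanish. Let $U_i$ be the resulting
position within the $i$th subinterval. We may take $\tau$ to be the time
specified by $(J,D,U_D)$. Each $U_i$ is generated from $B_i$ and independent
randomness, by a rotation invariant rule. Put $W=(J,U_1,\dots,U_5)$.

Given $(\omega,W)$, the index $D$ has law $p=(p_1,\dots,p_5)$. Pinsker's
inequality and $\eta_j\le\delta^2$ give
\begin{equation}\label{eq:unif}
 \mean\|p-(\tfrac15,\dots,\tfrac15)\|\le\delta .
\end{equation}
So for small $\delta$ we have $\prob(D=i)\ge1/10$ for each $i$. Also,
conditioning on $D=i$ changes the law of $(\omega,W)$ by $O(\delta)$ in total
variation.

\medskip\noindent\emph{Step 3: three conditional independences.}
Write $B_{<i}$ and $B_{>i}$ for the pieces before and after $B_i$. On the event
$D=i$, knowing $\tau$ is the same as knowing $(J,U_i)$, and
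\begin{gather*}
 P=(Z_-,B_{<i},P_{j-1}),\qquad F_j=(F_{j-1},B_{>i}),\qquad
 B_i=(P_{j-1},F_{j-1}),\\
 P^j=Z_-,\qquad P^{j-1}=(Z_-,B_{<i}).
\end{gather*}
Apply the chain rule to the two quantities in~\eqref{eq:left}. Under the law
conditioned on $D=i$, this gives
\[
 I(Z_-,B_{<i};B_{>i}\mid B_i,J,U_i)\le10\delta^2,\qquad
 I(B_{<i};B_{>i}\mid Z_-,J,U_i)\le10\delta^2 .
\]
By Lemma~\ref{lem:dep}(a) and (e), the corresponding values of $\dep$ are
$O(\delta)$ under the unconditioned law. By part (b), each $U_k$ with $k\ne i$ can
be adjoined to the side that contains $B_k$. By part (d), used once for each
side, these variables can then be moved into the condition. Thus, for every $i$,
\begin{align}
 \dep(Z_-,B_{<i};B_{>i}\mid B_i,W)&=O(\delta),\label{eq:inner}\\
 \dep(B_{<i};B_{>i}\mid Z_-,W)&=O(\delta).\label{eq:outer}
\end{align}
Taking $i=3$ in~\eqref{eq:inner} gives $\dep(B_1;B_5\mid B_3,W)=O(\delta)$. Next,
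Lemma~\ref{lem:dep}(b)--(d) gives
\begin{align*}
 \dep(B_5;B_3\mid B_1,W)
 &\le\dep(B_5;Z_-\mid B_1,W)+\dep(B_5;B_3\mid Z_-,B_1,W)\\
 &\le\dep(B_5;Z_-\mid B_1,W)+2\dep(B_5;B_1,B_3\mid Z_-,W).
\end{align*}
The first term is $O(\delta)$ by~\eqref{eq:inner} with $i=1$. The second is
$O(\delta)$ by~\eqref{eq:outer} with $i=4$. The mirror image of this argument,
using~\eqref{eq:right} and $Z_+$, bounds $\dep(B_1;B_3\mid B_5,W)$. Altogether,
\begin{equation}\label{eq:triple}
 \dep(B_1;B_5\mid B_3,W)+\dep(B_3;B_5\mid B_1,W)+\dep(B_1;B_3\mid B_5,W)
 =O(\delta).
\end{equation}

\medskip\noindent\emph{Step 4: the directions.}
Let $G$ be the event that $p_1$, $p_3$ and $p_5$ are all at least $1/10$.
By~\eqref{eq:unif}, $\prob(G)=1-O(\delta)$. Condition on $G$ for the rest of this
step. By Lemma~\ref{lem:dep}(e), \eqref{eq:triple} still holds.

For $i=1,3,5$, the vector $S_i$ is now nonzero. Let $\alpha_i$ be its direction,
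and let the \emph{shape} of $B_i$ be $B_i$ rotated by $-\alpha_i$. Let $Y$ consist
of $W$ and the three shapes. For each of the finitely many values of $W$, the
conditional law of $\omega$ is $\mu$ multiplied by a rotation invariant weight.
So it is rotation invariant and absolutely continuous with respect to
$m^{\otimes3T}$. Under $m^{\otimes3T}$, on the set where the three sums are
nonzero, the three directions are uniform and are independent of each other and
of the shapes. It follows that, given $Y$, the angles
$\alpha_1,\alpha_3,\alpha_5$ almost surely satisfy the hypotheses of
Lemma~\ref{lem:angle}.

Moving the shapes into the condition with Lemma~\ref{lem:dep}(d) gives
\[
 \dep(\alpha_1;\alpha_5\mid\alpha_3,Y)\le4\dep(B_1;B_5\mid B_3,W),
\]
and likewise for the other two pairs. Apply Lemma~\ref{lem:angle} given $Y$,
average over $Y$, and use~\eqref{eq:triple}. The result is
\begin{equation}\label{eq:bent}
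 \mean[\cos(\alpha_1-\alpha_3)\mid G]=O(\delta).
\end{equation}

On the other hand, the average of the unit vectors $S_i/|S_i|$ with weights $p_i$
has length $e^{-\kappa_j}$. Expanding its square shows that
\[
 2p_1p_3\big(1-\cos(\alpha_1-\alpha_3)\big)\le1-e^{-2\kappa_j}\le2\kappa_j .
\]
So $1-\cos(\alpha_1-\alpha_3)\le100\kappa_j$ on $G$, and therefore
\[
 \mean[1-\cos(\alpha_1-\alpha_3)\mid G]=O(\delta^2).
\]
Adding this to~\eqref{eq:bent} gives $1=O(\delta)$, which is false for small
$\delta$.
\end{proof}

\section{Bounding the size of the clan from below}\label{sec:bound}

We can now state the main result. Recall that the setting is the Euclidean plane,
with $R=1$ and exponential lifetimes.

\begin{theorem}\label{thm:main}
There are absolute constants $a\in(0,1/2)$, $t_1<\infty$ and
$\varepsilon_0\in(0,\lambda_c/2)$ such that:
\begin{enumerate}
\item[(a)] at $\lambda=\lambda_c$, we have
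 $\theta(t)\theta^*(t)\ge t^{-2+4a}$ for every $t\ge t_1$;
\item[(b)] whenever $0<\lambda_c-\lambda\le\varepsilon_0$,
\[
 \mean[\#\cod]=\mean[\#\coa]\ge(\lambda_c-\lambda)^{-1-a}.
\]
\end{enumerate}
\end{theorem}

For a critical branching process with finite variance, the survival probability
has order $1/t$. So (a) says that at each large $t$, at least one of the two
clans outlasts a branching process by a power. Part (b) rules
out~\eqref{eq:pole} with $\lambda_0=\lambda_c$, for the number of points and hence
also for the number of births and deaths.

\begin{proof}
(a) Let $\lambda=\lambda_c$ and let $t$ be large. Put $u=\lceil t\rceil$, and let
$T$ be the smallest power of $5$ with $T\ge4u$. Then $T\le20u$. Set
\[
 K=\max\{1,\ T^2\theta(u)\theta^*(u)\}\le T^2 .
\]
Let $k$ be an integer in $[T,3T]$. By Lemma~\ref{lem:basic}(c), the members of
$C_k$ at distance more than $61k$ from the origin contribute at most $e^{-k}$ to
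$N(k)$. Lemma~\ref{lem:hyper} with $L=61k$ bounds the rest. Together with
Lemma~\ref{lem:basic}(d), this gives
\begin{equation}\label{eq:N}
 1\le N(k)=O(K)\qquad(T\le k\le3T).
\end{equation}

We remove two sets from $m_{3T}$. The first is the set where
$|\xi_{T+1}+\dots+\xi_{2T}|\le L$. By Lemma~\ref{lem:sub},
Lemma~\ref{lem:hyper} and~\eqref{eq:N}, its mass is at most
\[
 N(T)^2\,m_T(|\xi_1+\dots+\xi_T|\le L)
 =O\big(K^3L^2/T^2+K^2T^4e^{-T/20}\big).
\]
Take $L=c_1TK^{-3/2}$, where $c_1>0$ is a small absolute constant. Then this mass
is at most $1/4$ for large $T$.

The second is the set where $|\xi_i|>r$ for some $i\in(T,2T]$. By
Lemma~\ref{lem:sub}, Lemma~\ref{lem:basic}(c) and~\eqref{eq:N}, its mass is at
most
\[
 \sum_{i=T+1}^{2T}N(i-1)\,m_1(|\xi_1|>r)\,N(3T-i)=O(TK^2e^{-r}).
\]
Take $r=6\log T$. Then this mass is also at most $1/4$ for large $T$.

Since $N(3T)\ge1$, what remains of $m_{3T}$ has mass at least $1/2$. Normalize it
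to a probability measure $\mu$. Then $\mu$ is rotation invariant, and
$\mu\le2m_{3T}\le2m_1^{\otimes3T}$. For each integer $k\in(T,2T]$ we also have
$\mu\le2\,m_k\otimes m_{3T-k}$. By~\eqref{eq:N}, $\mu$ satisfies the hypotheses of
Theorem~\ref{thm:path} with $M=O(K^2)$. That theorem gives
\[
 T^b\le MrT/L=O(K^{7/2}\log T).
\]
So $K\ge T^{b/4}>1$ for large $T$, and hence
\[
 \theta(t)\theta^*(t)\ge\theta(u)\theta^*(u)\ge T^{-2+b/4}.
\]
We may assume $b\le1$. Since $t\le T\le20(t+1)$, part (a) follows with $a=b/20$.

(b) The two expectations are equal by Lemma~\ref{lem:basic}(a). Put
$\varepsilon=\lambda_c-\lambda$ and $y=\varepsilon^{-1-a}$, and suppose that
$\chi(\lambda)\le y$. Take $t=12y\log y$. For small $\varepsilon$, part (a) shows
that $\theta_{\lambda_c}(t)$ or $\theta^*_{\lambda_c}(t)$ is at least $t^{-1+2a}$.
By Lemma~\ref{lem:basic}(a), both $\theta_\lambda(t)$ and $\theta^*_\lambda(t)$ are
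at most $ey^{-3}$. Lemma~\ref{lem:entropy} now gives
\[
 (12y\log y)^{-1+2a}\le2ey^{-3}+y\varepsilon^2/\lambda^2=O(\varepsilon^{1-a}).
\]
Up to a logarithmic factor, the left side is
$\varepsilon^{(1+a)(1-2a)}=\varepsilon^{1-a-2a^2}$. So the inequality fails for all
sufficiently small $\varepsilon$.
\end{proof}

The theorem also limits the method of~\cite{hmrx}. For a finite configuration
$x$, let $U(x)$ be the region within distance $1$ of $x$. The drift of a
measurable potential function $\phi$ is
\[
 \mathcal L_\lambda\phi(x)=\lambda\int_{U(x)}[\phi(x\cup\{v\})-\phi(x)]\,dv
  -\sum_{v\in x}[\phi(x)-\phi(x\setminus\{v\})].
\]
The potential is a supermartingale, in continuous time or along the sequence of
births and deaths, when this drift is nonpositive.

\begin{corollary}\label{cor:potential}
There is an absolute constant $c_2>0$ with the following property. Suppose that
$\phi(\emptyset)=0$, and that adding a point to any configuration increases
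$\phi$ by an amount in $[1,\Gamma]$. If $\mathcal L_\lambda\phi\le0$ everywhere,
then
\[
 \lambda\le\lambda_c-c_2\Gamma^{-1/a}.
\]
\end{corollary}

The potential in~\cite{hmrx} is the area of $U(x)$ plus $c\,\#x$. After division
by $c$, it has this form with $\Gamma=1+\pi/c$. The corollary allows the area to
be replaced by any increasing function with bounded increments, however
complicated.

\begin{proof}
For $0<h<\lambda$,
\[
 \mathcal L_{\lambda-h}\phi(x)
 =\Big(1-\frac h\lambda\Big)\mathcal L_\lambda\phi(x)
  -\frac h\lambda\sum_{v\in x}[\phi(x)-\phi(x\setminus\{v\})]
 \le-\frac h\lambda\,\#x .
\]
Dynkin's formula and Lemma~\ref{lem:basic}(a) give
$\chi(\lambda-h)\le\lambda\Gamma/h$. In particular $\lambda\le\lambda_c$. Put
$\varepsilon=\lambda_c-\lambda$. If $\varepsilon\ge\varepsilon_0/2$, the claim holds
because $\Gamma\ge1$. Otherwise take $h\in(\varepsilon,\varepsilon_0/2)$.
Theorem~\ref{thm:main}(b) gives
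\[
 (2h)^{-1-a}\le\chi(\lambda-h)\le7\Gamma/h,
\]
so $h^a\ge1/(28\Gamma)$. Now let $h$ decrease to $\varepsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The constant $.4503$ of~\cite{hmrx} may well be raised, but in the Euclidean
plane neither the form of that bound nor a potential function with comparable
increments can be carried to the artificial phase transition. Near the
transition the clans are larger by a power than branching process estimates
suggest. This is a statement about the clans. The upper and lower processes
of~\cite{km} can meet before the cod dies out, and their meeting time is not
bounded here.

The exponent $a$ could be computed from the proof, but it would be very small.
Numerical work on directed percolation in two space dimensions gives a
susceptibility exponent near $1.60$~\cite[Table 1]{sakai18}, and the same value
is expected for the cod. Two extensions remain open. For a metric without
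rotational symmetry, such as the one that gives hard squares,
Lemma~\ref{lem:angle} is not available. In three dimensions the same strategy
would need the lineages to travel a distance of at most $T^{2/3-c}$ in time $T$,
which is well beyond Theorem~\ref{thm:path}.

\end{document}
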